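# A Cauchy sequence proof of strong convergence for a parallel proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Chung proved that, for a consistent finite system of equations with continuous monotone operators on a real Hilbert space, their parallel projection-proximal point method converges strongly to the solution nearest to the initial point. We give a short proof under the same hypotheses by showing directly that the iterates form a Cauchy sequence. It uses no weak convergence, no subsequences and no maximal monotonicity. By a separate argument, which does use weak compactness, we prove their theorem on the parallel regularization-proximal point method for inverse-strongly monotone operators with noisy data, under weaker conditions on the parameters.

*Keywords:* monotone operator, proximal point method, Haugazeau's method, iterative regularization, parallel computation.

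*Mathematics Subject Classification:* 47H05, 47J06, 47J25, 65J15, 65J20.

## 1. Introduction

Convex feasibility problems, and inverse problems with several sources of data, ask for a point that satisfies several equations at once. We consider the system

$$A_i(x)=0,\qquad i=\overline{1,N},\tag{1}$$

where $H$ is a real Hilbert space and each $A_i:H\to H$ is continuous and monotone, that is, $\langle A_i(x)-A_i(y),x-y\rangle\ge0$ for all $x,y\in H$. Its solution set $S$ is assumed nonempty throughout.

The proximal point algorithm for a single equation converges weakly [1], but not always strongly [2]. Solodov and Svaiter [3] obtained strong convergence by projecting the initial point onto the intersection of two half-spaces at each step, a construction going back to Haugazeau [4]. Anh and Chung [5] extended this method to system (1).

The proofs in [3, 5] extract a weak cluster point, show by maximal monotonicity that it is a solution, and then pass from weak to strong convergence. The weak-to-strong principle of Bauschke and Combettes [6] and its recent versions [7, Section 4.3], [8] also work through weak cluster points. A simpler argument is known for methods that keep all earlier half-spaces, such as that of Bauschke, Chen and Wang [9]. There the sets are nested, so the iterates are immediately seen to be Cauchy. The sets in [3, 5] need not be nested.

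We show that a Cauchy argument nevertheless works for the unmodified algorithm of [5]. By monotonicity, late iterates satisfy each fixed earlier constraint up to an error that tends to zero, and this can replace nestedness. We have not found this argument in the literature.

Section 2 proves the main theorem of [5], the convergence theorem of its Section 2. Section 3 is a supplement. It proves [5, Theorem 3.1], whose proof is omitted there.

## 2. Parallel projection-proximal point method

Write $P_C(x)$ for the point of a set $C$ nearest to $x$. We first recall the classical Lagrange multiplier rule for two affine constraints, together with its proof.

**Lemma 2.1.** *Let $\varphi,w:H\to\mathbb R$ be continuous affine functions such that $C=\{z\mid \varphi(z)\le0,\ w(z)\le0\}$ is nonempty, and let $u=P_C(x)$. Then there are $s,t\ge0$ with*

$$\langle z-u,x-u\rangle=s\varphi(z)+tw(z)\qquad\forall z\in H.$$

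*Proof.* Let $K$ be the convex cone generated by the gradients of those of $\varphi,w$ that vanish at $u$. It has at most two generators, so it is closed. The vector $d=x-u-P_K(x-u)$ satisfies $\langle d,v\rangle\le0$ for $v\in K$, and $\langle d,x-u\rangle=\|d\|^2$. The first property gives $u+\tau d\in C$ for small $\tau>0$, so $\langle d,x-u\rangle\le0$. Hence $d=0$, that is, $x-u=s\nabla\varphi+t\nabla w$ with $s,t\ge0$ and $s\varphi(u)=tw(u)=0$. The two sides of the asserted identity thus have the same gradient and both vanish at $u$. ∎

The method of Anh and Chung is the following.

**Algorithm 2.1.** *Fix $x_0\in H$, $\overline\mu>0$ and $\sigma\in[0,1)$. For $k=0,1,\dots$ proceed as follows.*

- *For each $i=\overline{1,N}$, take $\mu_k^i\in(0,\overline\mu)$ and find $y_k^i,e_k^i\in H$ with*
$$A_i(y_k^i)+\mu_k^i(y_k^i-x_k)+e_k^i=0,\qquad \|e_k^i\|\le\sigma\max\{\|A_i(y_k^i)\|,\ \mu_k^i\|x_k-y_k^i\|\}.\tag{2}$$
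- *Among the sets $H_k^i=\{z\mid\langle z-y_k^i,A_i(y_k^i)\rangle\le0\}$, select one, $H_k^{j_k}$, at the greatest distance from $x_k$.*
- *With $W_k=\{z\mid\langle z-x_k,x_0-x_k\rangle\le0\}$, put $x_{k+1}=P_{H_k^{j_k}\cap W_k}(x_0)$. Stop if $x_{k+1}=x_k$.*

The first step is always possible, even with $e_k^i=0$, by Minty's theorem [10]: if $B:H\to H$ is continuous and monotone and $\mu>0$, then $B+\mu I$ is bijective. The convergence proof does not use this theorem. It applies to any points satisfying (2).

The algorithm commutes with translations, so *in the proofs of this section we take $x_0=0$*. The sets $H_k^{j_k}$ and $W_k$ are given by $\varphi_k\le0$ and $w_k\le0$, where

$$\varphi_k(z)=\langle z-y_k^{j_k},A_{j_k}(y_k^{j_k})\rangle,\qquad w_k(z)=\langle z-x_k,x_0-x_k\rangle .$$

Expanding the square gives

$$\|z-x_k\|^2=\|z\|^2-\|x_k\|^2+2w_k(z)\qquad\forall z\in H.\tag{3}$$

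**Lemma 2.2.** *At each iteration $k$, the function $w_k$ is a linear combination of $\varphi_0,\dots,\varphi_{k-1}$ with nonnegative coefficients. Moreover, $S\subset H_k^{j_k}\cap W_k$, so $x_{k+1}$ is well defined.*

*Proof.* The first assertion holds for $w_0=0$. Suppose it holds for $w_k$. By monotonicity, $\varphi_0,\dots,\varphi_k$ are nonpositive on $S$, and hence so is $w_k$. This gives the inclusion. Lemma 2.1 then yields $w_{k+1}=s\varphi_k+tw_k$ with $s,t\ge0$, which completes the induction. ∎

Thus $W_k$ is an aggregate of the earlier constraints, in the sense familiar from bundle methods [11]. The next estimate comes from [3] and [5, Lemma 2.5]. We prove it directly.

**Lemma 2.3.** *At each iteration $k$ and for all $i=\overline{1,N}$,*

$$(1-\sigma)\max\{\|x_k-y_k^i\|,\ \|A_i(y_k^i)\|/\mu_k^i\}\le\|x_{k+1}-x_k\|.$$

*Proof.* Put $a=A_i(y_k^i)$, $b=\mu_k^i(x_k-y_k^i)$ and $M=\max\{\|a\|,\|b\|\}$. By (2), $\|a-b\|\le\sigma M$. If $v$ is the longer of $a,b$, then $\langle a,b\rangle\ge\|v\|^2-\|v\|\|a-b\|\ge(1-\sigma)M^2$.

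Let $u=P_{H_k^i}(x_k)$. Since $x_{k+1}\in H_k^{j_k}$, the choice of $j_k$ gives $\|x_k-u\|\le\|x_k-x_{k+1}\|$. Therefore

$$(1-\sigma)M^2\le\mu_k^i\langle a,x_k-y_k^i\rangle\le\mu_k^i\langle a,x_k-u\rangle\le\mu_k^iM\|x_{k+1}-x_k\|.$$

Divide by $\mu_k^iM$; the case $M=0$ is trivial. ∎

**Theorem 2.1** (Anh and Chung [5]). *Let the operators $A_i:H\to H$ be continuous and monotone, and let $S\neq\emptyset$. If Algorithm 2.1 generates an infinite sequence, then $x_k\to P_S(x_0)$ in norm. If it stops with $x_{k+1}=x_k$, then $x_k=P_S(x_0)$.*

*Proof.* Since $W_k$ contains $S$ and $x_{k+1}$, identity (3) gives

$$\|z-x_k\|^2\le\|z\|^2-\|x_k\|^2\qquad\text{for } z\in S \text{ and for } z=x_{k+1}.\tag{4}$$

If $x_{k+1}=x_k$, then $x_k\in S$ by Lemma 2.3, and $x_k=P_S(0)$ by (4).

Suppose the sequence is infinite. By (4), the norms $\|x_k\|$ are bounded and nondecreasing, with a limit $r$, and $\|x_{k+1}-x_k\|\to0$. Lemma 2.3 and the bound $\mu_m^i<\overline\mu$ give

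$$x_m-y_m^i\to0,\qquad A_i(y_m^i)\to0\qquad(m\to\infty,\ i=\overline{1,N}).\tag{5}$$

In particular, the $y_m^i$ are bounded. Fix $l$ and put $i=j_l$. By monotonicity and (5),

$$\begin{aligned}\varphi_l(x_m)&=\langle x_m-y_m^i,A_i(y_l^i)\rangle+\langle y_m^i-y_l^i,A_i(y_l^i)\rangle\\&\le\langle x_m-y_m^i,A_i(y_l^i)\rangle+\langle y_m^i-y_l^i,A_i(y_m^i)\rangle\longrightarrow0\qquad(m\to\infty).\end{aligned}\tag{6}$$

By Lemma 2.2, it follows that $\limsup_m w_k(x_m)\le0$ for each fixed $k$. Now (3) with $z=x_m$ yields

$$\limsup_{m\to\infty}\|x_m-x_k\|\le\rho_k:=\sqrt{r^2-\|x_k\|^2}.$$

By the triangle inequality, $\|x_k-x_l\|\le\rho_k+\rho_l$ for all $k,l$. As $\rho_k\to0$, the sequence is Cauchy.

Its limit $x^*$ lies in $S$, by (5) and the continuity of the $A_i$. Letting $k\to\infty$ in (4) gives $\|x^*\|^2+\|z-x^*\|^2\le\|z\|^2$ for all $z\in S$. So $x^*$ is the unique point of $S$ nearest to $x_0=0$. ∎

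**Remark 2.1.** Relations (4) and (5) also occur in the usual proof. From there, that proof needs weak sequential compactness, an argument that weak limits of approximate zeros are zeros, a passage from weak to norm convergence, and a passage from subsequences to the whole sequence. Inequality (6) replaces all four steps. The only added tool is the two-dimensional Lemma 2.1, which takes the place of the projection inequality in the usual induction. We do not need to know beforehand that $S$ is convex or that $P_S(x_0)$ exists.

## 3. Parallel regularization-proximal point method

Now let $A_i(x)=F_i(x)-f_i$, where, for some $c>0$,

$$\langle F_i(x)-F_i(y),x-y\rangle\ge c^{-1}\|F_i(x)-F_i(y)\|^2\qquad\forall x,y\in H.\tag{7}$$

These operators are continuous and monotone, so (1) has a minimal-norm solution $x^\dagger=P_S(0)$. The available data are continuous monotone operators $F_{n,i}:H\to H$ and vectors $f_{n,i}$ with

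$$\|F_{n,i}(x)-F_i(x)\|\le h_ng(\|x\|)\quad\forall x\in H,\qquad\|f_{n,i}-f_i\|\le\delta_n,$$

where $h_n,\delta_n\ge0$ and $g$ is positive and nondecreasing. Put $A_{n,i}(x)=F_{n,i}(x)-f_{n,i}$. Given $\alpha_n,\gamma_n>0$ and $\beta_n=\alpha_n/N$, the second method of [5] reads

$$A_{n,i}(z_n^i)+\beta_nz_n^i+\gamma_n(z_n^i-z_n)=0\quad(i=\overline{1,N}),\qquad z_{n+1}=\frac1N\sum_{i=1}^Nz_n^i.\tag{8}$$

Each $z_n^i$ exists and is unique by Minty's theorem.

We compare $z_n$ directly with $x^\dagger$, without introducing regularized solutions. The boundedness argument follows [12, Lemma 2.4]. The device of keeping the negative terms in the error recursion is known from the analysis of Halpern-type methods; see Maingé [13].

**Theorem 3.1.** *In the setting of this section, suppose that*

$$\alpha_n\to0,\qquad\inf_n\gamma_n>0,\qquad\sum_n\frac{\alpha_n}{\gamma_n}=\infty,\qquad\frac{h_n+\delta_n}{\alpha_n}\to0.\tag{9}$$

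*Then $z_n\to x^\dagger$ in norm for every $z_0\in H$.*

*Proof.* Write $p=x^\dagger$. Since $\|A_{n,i}(p)\|\le h_ng(\|p\|)+\delta_n=o(\beta_n)$, we can choose $R\ge\|z_0-p\|$ with $\|A_{n,i}(p)+\beta_np\|\le\beta_nR$ for all $n,i$. Taking the inner product of the first equation in (8) with $z_n^i-p$ and using the monotonicity of $A_{n,i}$, we get

$$(\beta_n+\gamma_n)\|z_n^i-p\|\le\gamma_n\|z_n-p\|+\beta_nR.$$

By induction, all $z_n$ and $z_n^i$ lie within distance $R$ of $p$. On this ball, $A_{n,i}$ differs from $A_i$ by at most $\eta_n:=h_ng(\|p\|+R)+\delta_n=o(\beta_n)$.

Take the same inner product again. This time use (7) and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$, which give

$$(\beta_n+\gamma_n)\|z_n^i-p\|^2\le\gamma_n\|z_n-p\|^2+\beta_n(\|p\|^2-\|z_n^i\|^2)-q_n^i+2R\eta_n,$$

where $q_n^i=\gamma_n\|z_n^i-z_n\|^2+2c^{-1}\|A_i(z_n^i)\|^2$. Put $a_n=\|z_n-p\|^2$. Averaging over $i$ and using the convexity of the squared norm, we obtain

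$$(\beta_n+\gamma_n)a_{n+1}\le\gamma_na_n+\beta_nb_n+2R\eta_n,\qquad b_n:=\|p\|^2-\|z_{n+1}\|^2-\frac1{\alpha_n}\sum_{i=1}^Nq_n^i.\tag{10}$$

We claim that $\limsup b_n\le0$. Otherwise $b_n\ge\varepsilon>0$ along a subsequence. Along it, $\|z_{n+1}\|^2\le\|p\|^2-\varepsilon$ and $q_n^i\le\alpha_n\|p\|^2\to0$. Hence $A_i(z_n^i)\to0$ and $z_n^i-z_n\to0$ for all $i$, and so $z_n^i-z_{n+1}\to0$. Along a further subsequence, $z_{n+1}$ and all the $z_n^i$ converge weakly to one point $u$, with $\|u\|^2\le\|p\|^2-\varepsilon$. By (7),

$$c^{-1}\|A_i(z_n^i)-A_i(u)\|^2\le\langle A_i(z_n^i)-A_i(u),z_n^i-u\rangle\to0 .$$

Thus $u\in S$, contrary to the minimality of $\|p\|$. This proves the claim.

Given $\varepsilon>0$, we therefore have $b_n+2R\eta_n/\beta_n\le\varepsilon$ for all large $n$. For these $n$, (10) gives

$$a_{n+1}-\varepsilon\le(1+\beta_n/\gamma_n)^{-1}(a_n-\varepsilon).$$

Since $\prod_n(1+\beta_n/\gamma_n)=\infty$ by (9), we conclude that $\limsup a_n\le\varepsilon$. Hence $a_n\to0$. ∎

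**Remark 3.1.** This result contains [5, Theorem 3.1]. The hypotheses there include $\alpha_n\searrow0$, $\gamma_n\nearrow\infty$ and, with positive constants $C_1,C_2,C_3$,

$$\gamma_n(\alpha_n-\alpha_{n+1})\le C_1\alpha_n^3,\qquad\gamma_n\alpha_n^2\ge C_2,\qquad h_ng(\|x^\dagger\|)+\delta_n\le C_3\sqrt{\alpha_n}/\gamma_n.$$

The last two inequalities give $(h_n+\delta_n)/\alpha_n=O(\alpha_n^{3/2})$. The first gives $1-\alpha_{n+1}/\alpha_n\le C_1\alpha_0\,\alpha_n/\gamma_n$, and $\sum_n(1-\alpha_{n+1}/\alpha_n)=\infty$ because $\prod_n\alpha_{n+1}/\alpha_n=0$. So (9) holds. The remaining hypotheses of that theorem, including $z_0=0$ and the bound on $\|x^\dagger\|$, are not needed.

**Remark 3.2.** Anh, Buong and Hieu [12, Theorem 2.2 and Example 4] studied method (8) in Banach spaces. In the present setting they assume, besides (9), that $\gamma_n|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0$ and $\gamma_n\sqrt{\alpha_n}\to\infty$.

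## 4. Conclusion

For a consistent system of continuous monotone equations, strong convergence of the parallel projection-proximal point method rests on two facts. The inequality defining $W_k$ is a nonnegative combination of earlier constraints, and the iterates satisfy each of those constraints asymptotically. Together they make the sequence Cauchy, and continuity identifies its limit. For inverse-strongly monotone operators, the regularization-proximal point method converges under conditions (9). Both algorithms are unchanged, and we refer to [5] for numerical experiments.
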